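\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathcal L}
\newcommand{\dtv}{d_{\mathrm{var}}}
\newcommand{\Me}{\mathcal M}

\title{Hybrid priors for linear Bayesian inverse problems and their adjoint-free sampling with a nearly optimal number of forward solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid prior, such as the TV-Gaussian prior of Yao, Hu and Li, is a Gaussian measure reweighted by a regularization term. Typically this term is cheap, while the forward model is expensive and may have no adjoint code. We ask how many forward solves one posterior sample then requires, when all other computation is free. We consider linear forward models with $m$ observations and Gaussian noise, and priors whose density with respect to the Gaussian reference is at most $e^K$, with $K\ge1$. We prove that $O(mK/\epsilon^2)$ solves give a sample with total variation error $\epsilon$, on average over data generated from the model. The bound does not depend on the discretization dimension, the forward operator or the noise level, which may be zero. It requires no convexity, smoothness or mixing assumption. Conversely, for some priors in this class every algorithm needs at least a constant times $mK/\log(2mK)$ solves. Since $m$ adjoint solves always suffice, the worst-case price of a missing adjoint is thus, at fixed accuracy and up to one logarithm, the factor $K$ by which the prior departs from a Gaussian. We also give a bound for each fixed data vector and a bound for arbitrary noise models.
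\end{abstract}

\noindent{\it Keywords}: Bayesian inference, Gaussian reference measure, derivative-free sampling, query complexity, hypercontractivity.

\section{Introduction}

In Bayesian inverse problems \cite{stuart} the unknown is usually a function, and the cost of sampling is dominated by the forward model. Gaussian priors are convenient in this setting, because the preconditioned Crank--Nicolson (pCN) algorithm \cite{cotter} is stable under mesh refinement and needs no derivatives. They are, however, poor models for functions with sharp features. Yao, Hu and Li \cite{yao} therefore proposed \emph{hybrid priors} proportional to $e^{-R(u)}\mu_0(du)$, where $\mu_0$ is Gaussian and $R\ge0$ need not be convex. Their main example is the TV-Gaussian (TG) prior, in which $R$ is a multiple of the total variation (TV) seminorm. They argued that the Gaussian reference keeps such priors tractable. They also observed that $R$ is far cheaper than the forward model, and designed a splitting pCN (S-pCN) scheme that spends many evaluations of $R$ to save forward solves.

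This leaves a basic question. If the prior can be handled at no cost, how few forward solves are enough, and how much does the Gaussian reference help? We answer it for linear forward models. A linear map from $\R^d$ to $\R^m$ can be assembled with $d$ forward solves or with $m$ adjoint solves. The case of interest is thus the one for which pCN is intended: $d$ is arbitrarily large and there is no adjoint.

The existing guarantees do not settle this case. The spectral gap of pCN is independent of the dimension under suitable conditions \cite{hsv}, and explicit bounds are known for smooth convex potentials \cite{alpw}. Gopi, Lee and Liu \cite{gll} treat a strongly convex regularizer as free, and sample with a number of evaluations of a convex potential that is essentially quadratic in its Lipschitz constant. Non-concave Lipschitz tilts of a Gaussian are treated in \cite{tilt}. These bounds all deteriorate as the noise decreases. Likelihood-informed proposals \cite{dili,rs} cope better with small noise but are built from derivatives; see \cite{wjll} for a recent gradient-free construction. Ensemble Kalman methods \cite{ils} need no derivatives, but in general they do not sample the posterior of a non-Gaussian prior \cite{ess}. Finally, one can reweight samples of the Gaussian posterior, at a cost that is typically exponential in the relative entropy of the reweighting \cite{cd}.

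Let the density of the prior with respect to $\mu_0$ be at most $e^K$, where $K\ge1$, and let the noise be Gaussian. Our main result is that the worst-case number of forward solves needed for a sample with error $\epsilon\le1/4$, averaged over data from the model, lies between
\[
\frac{c\,mK}{\log(2mK)}\qquad\text{and}\qquad \frac{C\,mK}{\epsilon^2}.
\]
The constants are universal. The posterior may have any number of modes and may be arbitrarily concentrated. For this class we know of no earlier bound that is even polynomial in $m$ and $K$, uniformly in the dimension and the noise. Only forward solves are counted here: the work on the prior can be exponential, and one of our algorithms uses a subspace that is found non-constructively.

Several ingredients have precedents. Combinations of Gaussian fields with coefficients on a unit sphere underlie gradual deformation \cite{hu} and elliptical slice sampling \cite{mam}, and random mixing \cite{bh} uses them to satisfy linear data exactly. Klartag and Regev \cite{kr} used hypercontractivity to show that a random subspace represents a set of small measure faithfully. The entropy increment in Lemma~\ref{lem:reg} is in the spirit of projection pursuit \cite{huber} and correlation rounding \cite{rt}. Our lower bound belongs to the family of arguments for adaptive linear queries in \cite{acd,ser}. The main new step is to show that a sample of \emph{any} hybrid prior can be hidden in a random sphere, so that the sphere says almost nothing about any $m$ linear measurements outside one fixed subspace. The sphere and the subspace both have dimension of order at most $m(m+K)$.

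The paper is arranged as follows. Section~\ref{sec:prior} sets up the problem, states the main theorem and applies it to the TG prior. Section~\ref{sec:alg} describes two algorithms and proves the upper bound. Section~\ref{sec:ex} contains examples, which give the lower bound. Section~\ref{sec:con} concludes.

\section{Hybrid priors and the cost of sampling}\label{sec:prior}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $\dtv$ for the total variation distance of measures, $\KL$ for relative entropy and $\law$ for the law of a random variable. The standard Gaussian measure on a Euclidean space is $\gamma$, and $P_F$ is the orthogonal projection onto a subspace $F$.

\subsection{Problem setup}

We work with an arbitrary discretization $X=\R^d$; no bound will depend on $d$. The data are
\begin{equation}\label{e:model}
y=GU+\zeta,\qquad U\sim\mu,\quad \zeta\sim N(0,\Sigma),
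\end{equation}
where $G:X\to\R^m$ is linear, $U$ and $\zeta$ are independent, and $\Sigma$ is positive semidefinite. The posterior is $\mu^y=\law(U\mid y)$. Let $\mu_0=N(0,C_0)$ be nondegenerate.

\medskip\noindent\textbf{Assumption A.1.} The prior has a density $f=d\mu/d\mu_0$ with $f\le e^K$, where $K\ge1$.
\medskip

A hybrid prior $f\propto e^{-R}$ with any measurable $R:X\to[0,\infty]$ satisfies A.1 as soon as
\begin{equation}\label{e:K}
K\ge\max\Big\{1,\,-\log\int e^{-R}\,d\mu_0\Big\}.
\end{equation}

A \emph{sampler} is a randomized algorithm that knows $\mu$, $\mu_0$, $\Sigma$ and $y$, but not $G$. It may choose vectors $z\in X$ adaptively and obtain $Gz$; each such request is one \emph{forward solve}. It then returns a vector $\hat u$. Its \emph{error} is
\begin{equation}\label{e:err}
\E_y\,\dtv\big(\law(\hat u\mid y),\mu^y\big)=\dtv\big(\law(y,\hat u),\law(y,U)\big),
\end{equation}
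with $y$ drawn from \eqref{e:model}. The same criterion is used, for example, in \cite{xgp}. Let $N(m,K,\epsilon)$ be the smallest $n$ with the following property: for all $d$, $C_0$ and $\Sigma$, and every prior satisfying A.1, some sampler with at most $n$ forward solves has error at most $\epsilon$ for every $G$.

\subsection{The general class of hybrid priors}

\begin{theorem}\label{th:main}
For all $m\ge1$, $K\ge1$ and $0<\epsilon\le1/4$,
\[
\max\Big\{m,\ \frac{c\,mK}{\log(2mK)}\Big\}\ \le\ N(m,K,\epsilon)\ \le\ \frac{C\,mK}{\epsilon^2}.
\]
For the upper bound, the solves can be made in at most two parallel batches.
\end{theorem}

The upper bound is Corollary~\ref{cor:one} when $K\le m$ and Theorem~\ref{th:two} when $K\ge m$. The lower bound consists of Propositions~\ref{pr:m} and~\ref{pr:low}. The next lemma shows that the bound on the density can be relaxed to a bound on the entropy.

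\begin{lemma}\label{lem:trunc}
Let $\mu=f\mu_0$ satisfy $\KL(\mu\|\mu_0)\le K_0$. For $0<\eta\le1/2$ put $L=(K_0+1)/\eta$, and let $\mu'$ be the hybrid prior with $R=(L-\log f)_+$. Then $\mu'$ satisfies A.1 with $K=L+1$. The errors of a fixed algorithm under the priors $\mu$ and $\mu'$ differ by at most $2\eta$.
\end{lemma}

\begin{proof}
Since $t\log t\ge-1/e$, we have $\int(\log f)_+\,d\mu\le K_0+1$, and hence $\mu(f>e^L)\le\eta$. The density of $\mu'$ is proportional to $\min\{f,e^L\}$, whose integral is at least $1-\eta$. This gives A.1 and $\dtv(\mu,\mu')\le\eta$. Changing the prior therefore moves each of the two laws on the right of \eqref{e:err} by at most $\eta$.
\end{proof}

Taking $\eta=\epsilon/4$ and applying Theorem~\ref{th:main} to $\mu'$ with accuracy $\epsilon/2$, we obtain the following.

\begin{corollary}
If $\KL(\mu\|\mu_0)\le K$ with $K\ge1$, then for $0<\epsilon\le1/4$ there is a sampler for \eqref{e:model} with at most $CmK/\epsilon^3$ forward solves and error at most $\epsilon$ for every $G$.
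\end{corollary}

\subsection{The TV-Gaussian prior}

Let $\Omega$ be a bounded domain. Consider a centered Gaussian measure on $H^1(\Omega)$ whose covariance operator has eigenvalues $\alpha_j>0$, with $\sum_j\alpha_j<\infty$. Let $X$ be spanned by the first $d$ eigenfunctions, let $\mu_0$ be the projection of the measure to $X$, and let $R(u)=\lambda\int_\Omega|\nabla u|\,dx$. The convergence of the resulting posteriors as $d\to\infty$ is proved in \cite{yao}.

\begin{corollary}\label{cor:tg}
For this prior and $0<\epsilon\le1/4$, error at most $\epsilon$ in the model \eqref{e:model} is achieved with at most
\[
\frac{Cm}{\epsilon^2}\Big(1+\sum_{j=1}^\infty\log\big(1+\lambda^2|\Omega|\alpha_j\big)\Big)
\]
forward solves, for all $d$, $G$ and $\Sigma$.
\end{corollary}

\begin{proof}
We have $R(u)\le\lambda|\Omega|^{1/2}\|u\|_{H^1}\le\frac12+\frac12\lambda^2|\Omega|\,\|u\|_{H^1}^2$. Hence
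\[
\int e^{-R}\,d\mu_0\ge e^{-1/2}\prod_j\big(1+\lambda^2|\Omega|\alpha_j\big)^{-1/2},
\]
and the claim follows from \eqref{e:K} and Theorem~\ref{th:main}.
\end{proof}

If the $\alpha_j$ decay exponentially, the cost at fixed accuracy is $O(m\log^2\lambda)$ as $\lambda\to\infty$. For data that come from a discontinuous truth rather than from the prior, see Remark~\ref{rem:fixed}.

\section{Splitting on random spheres}\label{sec:alg}

A pCN proposal combines two vectors with coefficients on the unit circle. We combine $k$ vectors with coefficients on the sphere $S^{k-1}$. Once $G$ has been applied to these vectors, it is known on all their combinations, and the remaining work involves only the prior.

We use the Mehler kernel on $\R^n$,
\[
\Me_t(x,x')=(1-t^2)^{-n/2}\exp\Big(\frac{2t\langle x,x'\rangle-t^2(|x|^2+|x'|^2)}{2(1-t^2)}\Big),\qquad |t|<1 .
\]
It is the density, with respect to $\gamma\otimes\gamma$, of two standard Gaussian vectors with correlation $t$. It satisfies $\int\Me_s(x,z)\Me_t(z,x')\,\gamma(dz)=\Me_{st}(x,x')$. Let $\mathcal T_t$ be the associated operator. Nelson's hypercontractivity theorem \cite{nelson} states that $\|\mathcal T_th\|_{L^2(\gamma)}\le\|h\|_{L^{1+t^2}(\gamma)}$ for $0\le t\le 1$.

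\begin{lemma}\label{lem:hyper}
Let $h\le e^\kappa$ be a probability density with respect to $\gamma$. Put $\varphi(\rho)=\E\,h(x)h(x')$, where $x,x'$ are standard Gaussian vectors with correlation $\rho\in[-1,1]$. Then $\varphi(\rho)\le e^{2\kappa\rho}$ for $\rho\ge0$. If $\kappa\ge1$, there is $c_1\in[0,e^2\kappa]$ such that, for all $\rho$,
\begin{equation}\label{e:phi}
\varphi(\rho)\le1+c_1\rho+e^2\kappa^2\rho^2e^{2\kappa|\rho|}.
\end{equation}
\end{lemma}

\begin{proof}
For $\rho\ge0$ we have $\varphi(\rho)=\|\mathcal T_{\sqrt\rho}h\|_2^2\le\|h\|_{1+\rho}^2\le e^{2\kappa\rho}$, because $\int h^{1+\rho}d\gamma\le e^{\kappa\rho}$. The Hermite expansion gives $\varphi(\rho)=1+\sum_{j\ge1}c_j\rho^j$ with $c_j\ge0$. Hence $c_1\le\kappa\varphi(1/\kappa)\le e^2\kappa$. The sum $\sum_{j\ge2}c_j|\rho|^j$ is at most $\kappa^2\rho^2\varphi(1/\kappa)$ if $\kappa|\rho|\le1$, and at most $\varphi(|\rho|)\le\kappa^2\rho^2e^{2\kappa|\rho|}$ otherwise.
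\end{proof}

\subsection{An algorithm with one batch of solves}

In the first algorithm the solves depend neither on the data nor on $R$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For $i=1,\dots,k$ draw $w_i\sim\mu_0$ and $\zeta_i\sim N(0,\Sigma)$ independently, and compute $y_i=Gw_i+\zeta_i$.
\item Form the sphere $S=\{a\in S^{k-1}:\sum_ia_iy_i=y\}$.
\item Draw $a\in S$ with density proportional to $f(\sum_ia_iw_i)$ with respect to the uniform measure on $S$, and return $\hat u=\sum_ia_iw_i$. If this distribution is undefined, return $0$.
\end{enumerate}

Let $M=GC_0G^T+\Sigma$. For $y$ in the range of $M$, let $\mu_0^y$ be the Gaussian posterior that belongs to the prior $\mu_0$. Then
\[
\frac{d\mu^y}{d\mu_0^y}=\frac{f}{g(y)},\qquad g(y)=\int f\,d\mu_0^y,
\]
whenever $g(y)>0$. The following estimate holds for each fixed data vector.

\begin{theorem}\label{th:one}
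Let $y$ lie in the range of $M$, and suppose that $f\le e^\kappa g(y)$ with $\kappa\ge1$. Put $q=y^TM^+y$, where $M^+$ is the pseudoinverse. If $k\ge2m+2$, the output of Algorithm 1 satisfies
\[
\dtv\big(\law(\hat u\mid y),\mu^y\big)\le C\sqrt{\frac{\kappa(q+\kappa)}{k}} .
\]
\end{theorem}

\begin{proof}
Write $(u,\zeta)=(C_0^{1/2}x_1,\Sigma^{1/2}x_2)$ with $x=(x_1,x_2)\in\R^{d+m}$. The observation equation becomes $Ax=y$, where $AA^T=M$. Let $E$ be the row space of $A$, of dimension $r\le m$, and let $v\in E$ solve $Av=y$. Then $|v|^2=q$. The posterior of $x$ is the law of $v+w$, where $w\in E^\perp$ has a density $h\le e^\kappa$ with respect to $\gamma$.

In these coordinates the draws of step 1 are the columns of a standard Gaussian matrix $\Xi$. The matrices $B=P_E\Xi$ and $W=P_{E^\perp}\Xi$ are independent, and $S=\{a\in S^{k-1}:Ba=v\}$. Let $p=B^T(BB^T)^{-1}v$, where we identify $E$ with $\R^r$. The formula for the mean of an inverse Wishart matrix gives
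\begin{equation}\label{e:p}
\E|p|^2=\frac{q}{k-r-1}\le\frac{2q}{k}.
\end{equation}

We may assume $k\ge\kappa^2$, since otherwise there is nothing to prove. Fix $B$ with $\kappa|p|^2\le1/2$, and let $\omega$ be the uniform probability measure on $S$. A point with law $\omega$ has the form $p+(1-|p|^2)^{1/2}b$, with $b$ uniform on the unit sphere of $\ker B$. The algorithm draws $a$ from $h(Wa)\,\omega(da)/Z(W)$, where
\[
Z(W)=\int h(Wa)\,\omega(da),
\]
and returns the $u$-component of $v+Wa$.

For every unit vector $a$, the vector $Wa$ is standard Gaussian in $E^\perp$. Therefore $h(Wa)\,\gamma(dW)\,\omega(da)$ is a probability measure, and under it $Wa$ has exactly the law $h\gamma$. This measure has the same conditional law of $a$ given $W$ as the algorithm, and its $W$-marginal is $Z\gamma$. Conditionally on $B$, the distance in the theorem is thus at most $\frac12\E|Z-1|\le\frac12(\E Z^2-1)^{1/2}$.

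By Fubini's theorem, $\E Z^2=\E\varphi(\rho)$, where $\rho$ is the inner product of two independent points with law $\omega$. We have $\rho=|p|^2+(1-|p|^2)t$, where $t$ is distributed as one coordinate of a uniform unit vector in dimension $k-r\ge k/2$. So $t$ is centered and subgaussian with variance proxy $2/k$. Since $k\ge\kappa^2$, it follows that $\E e^{2\kappa|t|}\le C$ and $\E t^2e^{2\kappa|t|}\le C/k$. Now \eqref{e:phi} gives
\[
\E Z^2-1\le C\big(\kappa|p|^2+\kappa^2|p|^4+\kappa^2/k\big)\le C\big(\kappa|p|^2+\kappa^2/k\big).
\]
The conditional distance is therefore at most $C(\kappa|p|^2+\kappa^2/k)^{1/2}$. This bound holds trivially when $\kappa|p|^2>1/2$. Averaging over $B$ with \eqref{e:p} and Jensen's inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem:fixed}
For a hybrid prior, Jensen's inequality allows $\kappa=1+\int R\,d\mu_0^y$. For the TG prior, the integral is $\lambda$ times the mean total variation under the Gaussian posterior. No assumption on the origin of $y$ is needed.
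\end{remark}

To average over the data we use two elementary facts. If $\nu=g\nu_0$ are probability measures, then
\begin{equation}\label{e:g}
\nu\big(\log(1/g)>x\big)\le e^{-x}.
\end{equation}
If $v$ is a random vector in a space of dimension at most $m$, the entropy inequality and $\int e^{|v|^2/4}d\gamma\le2^{m/2}$ give
\begin{equation}\label{e:dv}
\E|v|^2\le2m+4\,\KL(\law(v)\|\gamma).
\end{equation}

\begin{corollary}\label{cor:one}
Under A.1, for $0<\epsilon<1$, Algorithm 1 with $k\ge CK(m+K)/\epsilon^2$ has error at most $\epsilon$.
\end{corollary}

\begin{proof}
The function $g$ is the density of $\law(y)$ with respect to $N(0,M)$, and $g\le e^K$. Take $\kappa=K+\log_+(1/g(y))$. Then $\E\kappa\le K+1$ by \eqref{e:g}, and $\E q\le2m+4K$ by \eqref{e:dv}. By the Cauchy--Schwarz inequality, $\E\sqrt{\kappa(q+\kappa)}\le C\sqrt{K(m+K)}$. Now apply Theorem~\ref{th:one}.
\end{proof}

\subsection{Hiding a prior sample in a sphere}

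When $K$ is much larger than $m$, the term $K^2$ has to be removed. To do so we build the sphere around a sample of the prior itself. The difficulty is that such a sphere may reveal features of the sample which are correlated with the data. We show that this can happen only through a fixed subspace of small dimension.

\begin{lemma}\label{lem:overlap}
Let $k\ge\max\{8,4m\}$. Let $a,a'$ be independent points of $S^{k-1}$ with a common density $\alpha\le e^\kappa$ with respect to the uniform probability measure, and put $\rho=\langle a,a'\rangle$. Then, for all $s\ge0$,
\[
\log\E e^{s\rho}\le\frac{4s(\kappa+s)}{k},\qquad \log\E(1-\rho^2)^{-m}\le\frac{4m(\kappa+1)}{k}.
\]
\end{lemma}

\begin{proof}
Let $r,r'$ be independent $\chi_k$ variables, independent of $a,a'$. Put $\ell=(\E r)^2$, so that $\ell\ge k-1\ge k/2$. The vector $ra$ has density $h(x)=\alpha(x/|x|)\le e^\kappa$ with respect to $\gamma$. Choose $t\in[0,1)$ with $s=t\ell/(1-t^2)$. Lemma~\ref{lem:hyper}, followed by Jensen's inequality in $r$ and $r'$, gives
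\[
e^{2\kappa t}\ge\varphi(t)=\E\,\Me_t(ra,r'a')\ge\E\exp\Big(s\rho-\frac{t^2k}{1-t^2}\Big).
\]
Here $t\le2s/k$ and $t^2k/(1-t^2)=tsk/\ell\le4s^2/k$. This proves the first bound.

If $a'$ is uniform, then $\rho$ has density proportional to $(1-\rho^2)^{(k-3)/2}$. For $b\ge0$ the beta integral $\int_{-1}^1(1-\rho^2)^b\,d\rho$ lies between $\sqrt{\pi/(b+1)}$ and $\sqrt{\pi/(b+1/2)}$. In the uniform case we thus have
\[
\E(1-\rho^2)^{-k/4}\le\Big(\frac{k/2-1/2}{k/4-1}\Big)^{1/2}<2 .
\]
With the density $\alpha$ this expectation is at most $e^{\kappa+1}$. Jensen's inequality with the exponent $4m/k\le1$ gives the second bound.
\end{proof}

The next lemma says that a Gaussian matrix $B$ hardly changes when it is conditioned on $Ba=v$, provided the direction $a$ is random enough.

\begin{lemma}\label{lem:hide}
Let $k$ and $a$ be as in Lemma~\ref{lem:overlap}. Let $v\in\R^r$ be fixed, with $r\le m$, and let $W$ be an independent $r\times k$ standard Gaussian matrix. Then $B=va^T+W(I-aa^T)$ satisfies
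\[
\KL(\law(B)\|\gamma)\le\frac{8\,(m+|v|^2)(1+\kappa+|v|^2)}{k}.
\]
\end{lemma}

\begin{proof}
For $0<t<1$ let $B_t=tB+\sqrt{1-t^2}\,W'$, with $W'$ an independent copy of $W$. Given $a$, the matrix $B_t$ has density $b\mapsto\Me_t(v,ba)$ with respect to $\gamma$. Under $\gamma$, the vectors $ba$ and $ba'$ have correlation $\rho$. The squared $L^2(\gamma)$ norm of the density of $B_t$ is therefore
\[
\E\,\Me_{t^2\rho}(v,v)=\E\Big[(1-t^4\rho^2)^{-r/2}\exp\Big(\frac{t^2\rho|v|^2}{1+t^2\rho}\Big)\Big]\le\E\big[(1-\rho^2)^{-m/2}e^{t^2|v|^2\rho}\big].
\]
The relative entropy is at most the logarithm of this quantity. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap},
\[
\KL(\law(B_t)\|\gamma)\le\frac{2m(\kappa+1)+4|v|^2(\kappa+2|v|^2)}{k}.
\]
Let $t\to1$ and use the lower semicontinuity of relative entropy.
\end{proof}

For the rest of this section we choose coordinates in which $\mu_0=\gamma$. Let $U\sim\mu$, let $a$ be uniform on $S^{k-1}$, and let $W$ be a $d\times k$ standard Gaussian matrix, all independent. Define
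\begin{equation}\label{e:plant}
\Xi=Ua^T+W(I-aa^T),\qquad\text{so that}\quad U=\Xi a .
\end{equation}
Call the joint law $\PP$, and let $\PP_0$ be the same construction with $U\sim\gamma$. Then $d\PP/d\PP_0=f(U)$. Under $\PP_0$, the matrix $\Xi$ is standard Gaussian and independent of $a$. For a subspace $F\subset X$ put
\[
T_F=(P_FU,\ P_{F^\perp}\Xi).
\]
Thus $T_F$ records the component of $U$ in $F$, together with a linear image of $S^{k-1}$ that contains the other component. Laws and expectations below refer to $\PP$.

\begin{lemma}\label{lem:reg}
There is a universal constant $C_1\ge8$ with the following property. Assume A.1, and let $0<\delta<1$ and $k\ge C_1m(m+K)/\delta$. Then there is a subspace $F$ with $\dim F\le2mK/\delta$ such that, for every subspace $E\perp F$ with $\dim E\le m$,
\[
\dtv\big(\law(T_F,P_EU),\ \law(T_F)\otimes\gamma\big)\le\sqrt\delta .
\]
\end{lemma}

\begin{proof}
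Under $\PP_0$ the variable $T_F$ is standard Gaussian. Hence
\[
\Psi(F):=\KL(\law(T_F)\|\gamma)\in[0,K].
\]
For the moment let $F$ be arbitrary, and let $E\perp F$ have dimension at most $m$. Put
\[
v=P_EU,\qquad B=P_E\Xi,\qquad D=(P_FU,\ P_{(F+E)^\perp}\Xi).
\]
We can identify $T_F$ with $(D,B)$ and $T_{F+E}$ with $(D,v)$. Define
\[
\Delta=\E\,\KL\big(\law(v\mid D)\|\gamma\big),\qquad\Theta=\E\,\KL\big(\law(B\mid D,v)\|\gamma\big).
\]
We first show that
\begin{equation}\label{e:theta}
\Theta\le(\delta+\Delta)/4 .
\end{equation}

Under $\PP_0$ the variables $D$, $v$ and $a$ are independent, and $U$ is a function of them. Let $g$ be the density of $\law(D,v)$ with respect to $\gamma$. Given $(D,v)$, the density of $a$ is $f(U)/g\le e^\kappa$, where $\kappa=K+\log_+(1/g)$. Moreover $B=va^T+P_EW(I-aa^T)$, and $P_EW$ is independent of $(D,v,a)$. Lemma~\ref{lem:hide}, applied conditionally, gives
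\[
\Theta\le\frac8k\,\E\big[(m+|v|^2)(1+\kappa+|v|^2)\big].
\]
By A.1 we have $\PP(|v|^2>x)\le e^K2^{m/2}e^{-x/4}$. Together with \eqref{e:g}, this shows that
\[
V=\log_+(1/g)+(|v|^2-4K-2m)_+
\]
satisfies $\E V^2\le C$. Since $1+\kappa+|v|^2\le6(m+K)+V$ and $m+|v|^2\le4(m+K)+V$, we obtain
\[
\Theta\le\frac8k\Big(6(m+K)(m+\E|v|^2)+4(m+K)\E V+\E V^2\Big)\le\frac{C(m+K)(m+\E|v|^2)}{k}.
\]
By convexity $\KL(\law(v)\|\gamma)\le\Delta$, so \eqref{e:dv} yields $\E|v|^2\le2m+4\Delta$. This proves \eqref{e:theta} if $C_1$ is large enough.

By the chain rule and convexity,
\[
\Psi(F+E)=\KL(\law(D)\|\gamma)+\Delta,\qquad\Psi(F)\le\KL(\law(D)\|\gamma)+\Theta .
\]
If $\Delta>\delta$, then \eqref{e:theta} gives $\Psi(F+E)-\Psi(F)\ge(3\Delta-\delta)/4>\delta/2$. Start from $F=\{0\}$, and replace $F$ by $F+E$ as long as some admissible $E$ has $\Delta>\delta$. Since $0\le\Psi\le K$, this stops after at most $2K/\delta$ steps, and then $\dim F\le 2mK/\delta$.

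For the final $F$, every admissible $E$ has $\Delta\le\delta$ and $\Theta\le\delta/2$. Applying the chain rule in two orders, we find
\[
\E\,\KL\big(\law(v\mid D,B)\|\gamma\big)\le\KL\big(\law(D,v,B)\,\|\,\law(D)\otimes\gamma\otimes\gamma\big)=\Delta+\Theta\le2\delta .
\]
Pinsker's inequality finishes the proof.
\end{proof}

\subsection{An algorithm with two batches of solves}

The second algorithm does not need Gaussian noise. We allow $y\sim Q(\cdot\mid GU)$, where $Q$ is any known Markov kernel from $\R^m$ to a standard Borel space, and we define the error by \eqref{e:err} as before. Put $\delta=\epsilon^2/25$ and $k=\lceil C_1m(m+K)/\delta\rceil$. Let $F$ be given by Lemma~\ref{lem:reg}; it does not depend on $G$ or $y$.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Apply $G$ to a basis of $F$ and to $k$ independent standard Gaussian vectors $w_i\in F^\perp$. Put $\widehat M=k^{-1}\sum_i(Gw_i)(Gw_i)^T$.
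\item Draw $u_F$ from its posterior given $y$ in the auxiliary model
\[
u_F\sim\law(P_FU),\qquad s\sim N(Gu_F,\widehat M),\qquad y\sim Q(\cdot\mid s).
\]
\item Draw $\Xi'$ from $\law(P_{F^\perp}\Xi\mid P_FU=u_F)$, as defined by \eqref{e:plant}, and apply $G$ to its $k$ columns.
\item Give $a\in S^{k-1}$ the prior density proportional to $f(u_F+\Xi'a)$, and draw it from its posterior in the model $y\sim Q(\cdot\mid Gu_F+G\Xi'a)$. Return $\hat u=u_F+\Xi'a$.
\end{enumerate}

Steps 2 and 4 involve only values of $G$ that are already known. Where a conditional law is not determined, any version may be used.

\begin{theorem}\label{th:two}
Assume A.1 and let $0<\epsilon<1$. For every kernel $Q$ and every linear $G:X\to\R^m$, Algorithm 2 uses at most $Cm(m+K)/\epsilon^2$ forward solves and has error at most $\epsilon$.
\end{theorem}

\begin{proof}
The number of solves is $\dim F+2k$. Let $A=GP_{F^\perp}$, let $E\subset F^\perp$ be its row space, and put $M'=AA^T$. Then $GU=GP_FU+AP_EU$. By Lemma~\ref{lem:reg}, the law of $(T_F,GU)$ is within $\sqrt\delta$ of the law obtained by drawing $T_F$ and then drawing from $N(GP_FU,M')$.

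Condition on $\widehat M$. Let $\widehat\PP$ be the law of $(T_F,y)$ obtained by drawing $T_F$, then $s\sim N(GP_FU,\widehat M)$, and then $y\sim Q(\cdot\mid s)$. It follows that
\[
\dtv\big(\law(T_F,y),\widehat\PP\big)\le\epsilon_1:=\sqrt\delta+\dtv\big(N(0,\widehat M),N(0,M')\big).
\]
Under $\widehat\PP$, the data depend on $T_F$ only through $P_FU$. Steps 2 and 3 therefore draw $(u_F,\Xi')$ from $\widehat\PP(\cdot\mid y)$. The actual law of $y$ is within $\epsilon_1$ of its law under $\widehat\PP$. Hence the law of $((u_F,\Xi'),y)$ is within $\epsilon_1$ of $\widehat\PP$, and within $2\epsilon_1$ of $\law(T_F,y)$.

Under $\PP_0$ the vector $a$ is independent of $T_F$. Under $\PP$, its conditional density given $T_F$ is thus proportional to $f(P_FU+P_{F^\perp}\Xi a)$. So step 4 applies the exact kernel $\law(U\mid T_F,y)$, and the error is at most $2\,\E\epsilon_1$.

Almost surely $\widehat M$ and $M'$ have the same range, of dimension $r\le m$. On this range, \cite[Theorem 1.1]{dmr} gives
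\[
\dtv\big(N(0,\widehat M),N(0,M')\big)\le\tfrac32\big\|M'^{-1/2}\widehat MM'^{-1/2}-I\big\|_{\mathrm{HS}} .
\]
The square of the Hilbert--Schmidt norm has mean $r(r+1)/k\le\delta$. Hence $2\,\E\epsilon_1\le5\sqrt\delta=\epsilon$.
\end{proof}

\section{Examples and lower bounds}\label{sec:ex}

A sampler whose error is small for every $G$ also has small error on average over a random $G$. By linearity we may assume that its queries are orthonormal. We use the following consequence of rotation invariance. Suppose $G$ is a standard Gaussian matrix, independent of the input of the algorithm. Then each answer is a standard Gaussian vector independent of the past. Conditionally on the past, $G$ remains standard Gaussian on the orthogonal complement of the queries.

\subsection{Gaussian priors}

\begin{proposition}\label{pr:m}
For all $K\ge1$ and $\epsilon<1$ we have $N(m,K,\epsilon)\ge m$.
\end{proposition}

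\begin{proof}
Let $\mu=\mu_0=\gamma$ on $\R^m$, let $\Sigma=0$, and let $G$ be an $m\times m$ standard Gaussian matrix. Consider a sampler with fewer than $m$ solves. Suppose first that $y\sim\gamma$ is independent of $G$. Then almost surely $y$ is not in the span of the answers. The vector $G\hat u$ either lies in that span or has a conditional density, so $G\hat u\ne y$ almost surely. The true law of $(G,y)$ is absolutely continuous with respect to this product law, so the same holds under it. Since $GU=y$, the error is $1$.
\end{proof}

Two further Gaussian examples put the upper bound in perspective.

\begin{remark}
No tuning of S-pCN has a spectral gap that is uniform in the noise. Take $\mu=\gamma$ on $\R^2$, $R=0$, $Gu=u_1$, $\Sigma=\sigma^2$ and $y=0$. The inner steps compose to one pCN proposal with some step size $\beta\le1$. The proposal density of $u_1$ is at most $(2\pi\beta^2)^{-1/2}$, so the stationary acceptance rate is at most $(2\pi\beta^2)^{-1/2}(2\E|u_1|+\sqrt{2\pi}\sigma)\le2\sigma/\beta$. Acceptance does not depend on the second coordinate. The test function $u_2$ therefore bounds the gap by $\beta^2\cdot2\sigma/\beta\le2\sigma$.
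\end{remark}

\begin{remark}
There is no analogous bound for minimizing the functional that defines the maximum a posteriori estimator. Take $\mu=\gamma$, $m=1$, $\Sigma=1$, $y=2$ and $Gu=\langle g,u\rangle$, with $g$ uniform on $S^{d-1}$. The functional $I(u)=\frac12(Gu-2)^2+\frac12|u|^2$ has minimum $1$, and $I(0)=2$. Let $\Pi$ project onto the span of $n$ queries and the output. Then $I(\hat u)\ge2/(1+|\Pi g|^2)$, and $\E|\Pi g|^2\le(n+1)/d$ by rotation invariance. Thus $\E I(\hat u)\ge2/(1+(n+1)/d)$, and a fixed improvement on $\hat u=0$ requires order $d$ solves.
\end{remark}

\subsection{A Gaussian mixture prior}

\begin{proposition}\label{pr:low}
For all $m\ge1$ and $K\ge1$ we have $N(m,K,1/4)\ge c\,mK/\log(2mK)$.
\end{proposition}

\begin{proof}
Let $n\ge\max\{m,n_0\}$, where $n_0$ is a large universal constant. We construct a prior on $\R^n$ that satisfies A.1 with a constant of order $n\log n/m$, and that requires $cn$ solves.

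\smallskip\noindent\emph{The prior.} There are vectors $x_j\in\{-1,1\}^n$, $1\le j\le n^5$, with two properties:
\begin{enumerate}
\item[(i)] $|\langle x_i,x_j\rangle|\le n/2$ for $i\ne j$;
\item[(ii)] for every nonempty set of at most four coordinates, the average over $j$ of their product is at most $n^{-2}$ in absolute value.
\end{enumerate}
Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability at most $2n^{10}e^{-n/8}+2n^4e^{-n/2}$. Define $s>0$ by $(1+s/48)^{m/2}=n^6$. Then
\begin{equation}\label{e:s}
sn\ge sm\ge576\log n,\qquad m\log(1+s)\le48\,m\log(1+s/48)=576\log n .
\end{equation}
Let $\mu$ be the law of $U=\sqrt s\,x_J+\xi$, where $J$ is uniform and $\xi\sim\gamma$ is independent of $J$. Let $\mu_0=N(0,(1+s)I)$. By convexity,
\[
\KL(\mu\|\mu_0)\le\frac n2\log(1+s)\le\frac{288\,n\log n}{m}.
\]
Lemma~\ref{lem:trunc} with $\eta=0.01$ gives a hybrid prior $\mu'$ that satisfies A.1 with the constant $C_2n\log n/m$, for a universal $C_2\ge2$. Take $\Sigma=nI$ and let $G$ be an $m\times n$ standard Gaussian matrix. Suppose a sampler with $k$ solves has error at most $1/4$ under $\mu'$, for every forward map. Its error under $\mu$ is then at most $0.27$. We work with $\mu$ from now on.

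\smallskip\noindent\emph{The sampler must find $J$.} For $j\ne J$ put $b_j=\sqrt s(x_J-x_j)$, so that $|b_j|^2\ge sn$ by (i). Consider the event
\[
|\xi|^2\le2n,\qquad|\langle\xi,b_j\rangle|\le|b_j|^2/4\quad\text{for all }j\ne J .
\]
By \eqref{e:s}, it fails with probability at most $2/n+2n^5e^{-sn/32}\le3/n$. Let $\iota(u)$ be the index of the point $\sqrt s\,x_j$ nearest to $u$. On the event, $\iota(U)=J$.

Let $\hat\jmath(G,y)$ minimize $|y-\sqrt s\,Gx_j|$. Condition on $(J,\xi)$ in the event, and fix $j\neq J$. Gaussian regression gives $G\xi+\zeta=\beta\,Gb_j+\zeta'$, where $|\beta|\le1/4$, and $\zeta'$ is independent of $Gb_j$ with independent centered Gaussian coordinates of variance at most $3n$. If $j$ fits the data at least as well as $J$, then $\langle Gb_j,\zeta'\rangle\le-|Gb_j|^2/4$. This has probability at most
\[
\E\exp\Big(-\frac{|Gb_j|^2}{96n}\Big)\le(1+s/48)^{-m/2}=n^{-6}.
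\]
Hence $\iota(U)=J=\hat\jmath$ with probability at least $1-4/n$. The laws of $(G,y,\hat u)$ and $(G,y,U)$ are within $0.27$ of each other. So $\iota(\hat u)=J$ with probability at least $0.73-8/n\ge0.7$.

Put $e_j=x_j/\sqrt n$ and $\tau^2=s/(1+s)$, and define
\[
Y=\tau\,Ge_J+\sqrt{1-\tau^2}\,\zeta/\sqrt n,\qquad\text{so that}\quad y=\sqrt{n(1+s)}\,Y+G\xi .
\]
Consider the following procedure with input $Y$. It draws $\xi$ itself, queries it, forms $y$, runs the sampler, and finally queries $e_{\iota(\hat u)}$. It makes at most $k+2$ queries, and their span contains $e_J$ with probability at least $0.7$.

\smallskip\noindent\emph{Finding $J$ needs order $n$ solves.} Put $\theta=1/5760$ and suppose that $k+2\le\theta n/2$. Let $\Pi$ be the projection onto the span of the queries, and let $A_j=\{|\Pi e_j|^2>\theta\}$. Let $\PP_j$ be the law of the experiment given $J=j$, and let $\PP_*$ be its law when $Y\sim\gamma$ is independent of $G$. The average of $\PP_j(A_j)$ over $j$ is at least $0.7$.

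For any orthogonal projection $\Pi$ of rank $r\le\theta n/2$, we have $x_j^T\Pi x_j-r=\sum_{l\ne l'}\Pi_{ll'}x_j(l)x_j(l')$. By (ii), the average over $j$ of its square is at most
\[
2\|\Pi\|_{\mathrm{HS}}^2+n^{-2}\Big(\sum_{l,l'}|\Pi_{ll'}|\Big)^2\le3r .
\]
By Chebyshev's inequality, at most a fraction $6/(\theta n)$ of the indices have $|\Pi e_j|^2>\theta$. So the average of $\PP_*(A_j)$ is at most $6/(\theta n)$.

Fix $j$ and modify the procedure. Stop it just before the first query that would raise the squared norm of the projection of $e_j$ above $\theta$, or at its end if there is no such query. Then make one more unit query, orthogonal to the previous ones, that makes this squared norm exactly $\theta$. This is possible because the orthogonal complement has dimension at least two. Let $z_i$ be the queries of the modified run. Let $\mathcal F_j$ be generated by $Y$, the internal randomness and the answers $Gz_i$. Then $A_j\in\mathcal F_j$.

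Put $H=\sum_i\langle z_i,e_j\rangle\,Gz_i$. Its coefficients are predictable, and their squares sum to $\theta$. Under $\PP_*$, the exponential martingale therefore gives $\E[e^{\langle b,H\rangle}\mid Y]=e^{\theta|b|^2/2}$ for every $b\in\R^m$. Thus $H\sim N(0,\theta I)$ is independent of $Y$. Also, given $\mathcal F_j$, the vector $Ge_j$ has law $N(H,(1-\theta)I)$. Since $d\PP_j/d\PP_*=\Me_\tau(Ge_j,Y)$, the density on $\mathcal F_j$ is $\Me_{\tau\sqrt\theta}(H/\sqrt\theta,Y)$. Using $\tau^2\le\log(1+s)$ and \eqref{e:s}, we get
\[
\KL\big(\PP_j|_{\mathcal F_j}\,\big\|\,\PP_*|_{\mathcal F_j}\big)=-\frac m2\log(1-\tau^2\theta)\le m\tau^2\theta\le0.1\log n .
\]
Apply the data processing inequality to the indicator of $A_j$, and average over $j$ by joint convexity. This gives
\[
0.7\log(\theta n/6)-\log2\le0.1\log n,
\]
which is false for $n\ge n_0$. Hence $k>\theta n/2-2\ge cn$.

\smallskip\noindent\emph{The choice of $n$.} Take $n=\lfloor mK/(C_2\log(2mK))\rfloor$. If $n\ge\max\{m,n_0\}$, then $C_2n\log n/m\le K$, and the construction proves the claim. Otherwise $mK/\log(2mK)\le Cm$, and the claim follows from Proposition~\ref{pr:m}.
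\end{proof}

The term $R=(L-\log f)_+$ in this example is nonnegative and Lipschitz on bounded sets. The lower bound therefore holds within the class of regularization terms considered in \cite{yao}.

\section{Conclusions}\label{sec:con}

For linear inverse problems with Gaussian noise, we have determined up to one logarithm the worst-case number of forward solves needed to sample the posterior of a hybrid prior, at fixed accuracy and on average over the data. It is the number of observations multiplied by the logarithmic density bound $K$ of the prior relative to its Gaussian reference. The mesh, the noise level and the shape of $R$ do not enter the bound. This gives a quantitative form to the argument of \cite{yao} for retaining a Gaussian reference, and it shows how much any splitting of the prior from the forward model can save over the whole class.

Several questions remain. We do not know whether the logarithm is needed, and we have not optimized the dependence on $\epsilon$. The lower bound uses a non-convex $R$, so we make no claim that Corollary~\ref{cor:tg} is optimal in $\lambda$. It would also be useful to identify the priors for which the sampling steps on the sphere can be done in polynomial time. Finally, both algorithms rely on linearity to evaluate $G$ on a whole subspace, so nonlinear problems such as the Robin coefficient problem of \cite{yao} are not covered.

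\end{document}
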